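# Limits of row-dependent relaxation in ART and SOR algorithms

Claude

*Autonomous unpublished manuscript*

**Summary.** ART and SOR algorithms are studied when every row has its own relaxation parameter in $(0,2)$, fixed from sweep to sweep. For the one-dimensional Laplacian such parameters are known to give finite termination. For the consistently ordered five-point scheme of mesh $1/N$ on a bounded open plane set with first Dirichlet eigenvalue $\lambda_1$, we show that no choice of parameters brings the worst-case error factor of $\lfloor tN\rfloor$ sweeps below $\exp(-t\sqrt{2\lambda_1})-o(1)$, for any fixed $t$. On Lipschitz domains this is the rate of Young's single parameter. When the rate is measured by the spectral radius, the gain over Young's parameter is bounded for a class of consistently ordered Stieltjes matrices that includes elliptic schemes in every dimension $p\ge2$. For the periodic red–black problem in these dimensions the gain tends to one.

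*Subject classification.* AMS(MOS) 65F10, 65N22, 15A42

## 1 Introduction

Let $R$ be a real $m\times n$ matrix whose rows $r_1^T,\dots,r_m^T$ are linearly independent and of unit length. The ART (or Kaczmarz) algorithm for $Rx=f$ visits the rows in turn and replaces $x$ by $x+\omega_j(f_j-r_j^Tx)r_j$. We give each row its own parameter $\omega_j\in(0,2)$, so that a sweep multiplies the error by

$$A(\omega)=(I-\omega_mr_mr_m^T)\cdots(I-\omega_1r_1r_1^T).$$

If $P$ is the orthogonal projector onto $\operatorname{Im}R^T$, the speed of convergence is described by

$$c_k(\omega)=\|A(\omega)^kP\|,\qquad \gamma(\omega)=\lim_{k\to\infty}c_k(\omega)^{1/k}.$$

Write $G=RR^T=I-B$ and $B=L+L^T$, with $L$ strictly lower triangular. Then $c_k$ is also the energy norm of the $k$th power of the SOR matrix for $Gy=f$, and $\gamma$ is the spectral radius of that matrix. Every positive definite $G$ with unit diagonal arises in this way.

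Elsner, Koltracht and Lancaster [EKL, §5] observed that, for two rows at an acute angle greater than $\pi/4$, two different parameters can make $\gamma$ vanish. In their next section they turn to a single parameter and to Young's theory. We ask how much $m$ parameters can gain over Young's one when the system is large.

We say that the ordering has *lag* $q$ if there are integers $h_j$ such that $1\le h_j-h_i\le q$ whenever $i<j$ and $b_{ij}\ne0$. Lag 1 is consistent ordering. In that case, if $\rho$ is the spectral radius of $B$, the best single parameter is [Y]

$$\omega_b=\frac2{1+\eta},\qquad \eta=\sqrt{1-\rho^2},\tag{1.1}$$

and all eigenvalues of the resulting SOR matrix have modulus $\omega_b-1$. **We assume throughout that $B$ has nonnegative entries.** Consistently ordered matrices $R$ with nonnegative entries are included, since replacing $r_j$ by $(-1)^{h_j}r_j$ does not change $A(\omega)$.

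Parameters that vary over a grid have been used for a long time (see [Br], [E], [BV], for example). One parameter for each of two colours does not improve on (1.1) if the eigenvalues of $B$ are known only to lie in $[-\rho,\rho]$ [Y, Ch. 8], although it can when they avoid a neighbourhood of zero [GP]. With $m$ parameters much more is possible. Ishiwata and Muroya [IM1], [IM2] showed that the reciprocal pivots of a tridiagonal matrix give $\gamma=0$. Similarly, in the damped wave equation, which is Garabedian's model for SOR [Ga], constant damping of a string is not optimal [Fre], and variable damping gives arbitrarily fast decay [CC].

In the other direction, Kahan's determinant argument [K] gives $\gamma^m\ge\prod|1-\omega_j|$. This is void as soon as one parameter equals 1. We know of no earlier bound of the right order, for problems in two or more dimensions, that is valid for all $\omega$.

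Our main result (Theorem 1) concerns the consistently ordered five-point scheme. As the mesh $1/N$ tends to zero, no choice of parameters improves on Young's exponential rate for $c_k$, with $k$ any fixed multiple of $N$. No smoothness is required of the parameters, and they need not be close to 2. The proof confines Kahan's argument to a small square of the grid and to eigenvalues near $-1$.

The distinction between norm and spectral radius is stressed in [EKL], and our second topic is $\gamma$ itself. Theorem 2 shows that $1-\gamma(\omega)=O(m^{-1/p})$, uniformly in $\omega$, for orderings of bounded lag and matrices satisfying the heat kernel and eigenvalue bounds of dimension $p>1$. Theorem 3 finds the sharp constant for the periodic red–black problem. We do not determine the sharp constant for $\gamma$ in the Dirichlet problem.

We write $s_k(\cdot)$ for singular values in decreasing order, $\|\cdot\|_p$ for their $\ell_p$ norm, and $\preceq$ for the semidefinite order. A matrix is *accretive* if its Hermitian part is positive semidefinite. Eigenvalues are counted with multiplicity.

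## 2 An equivalent eigenvalue problem

Put $d_j=2/\omega_j-1>0$, $D=\operatorname{diag}[d_j]$, $W=\operatorname{diag}[\omega_j]$ and $S=L^T-L$. Then $2(W^{-1}-L)=G+D+S$, so the SOR matrix is

$$T_0=I-(W^{-1}-L)^{-1}G=(D+S+G)^{-1}(D+S-G).$$

It satisfies $A(\omega)R^T=R^TT_0$ [EKL, §§4–6]. Define

$$H=X+Y,\qquad X=G^{-1/2}DG^{-1/2},\qquad Y=G^{-1/2}SG^{-1/2}.$$

Here $X$ is positive definite and $Y$ is skew-symmetric. Since $R^TG^{-1/2}$ is an isometry onto $\operatorname{Im}R^T$, the restriction of $A(\omega)$ to that space is orthogonally similar to

$$T=(H+I)^{-1}(H-I).$$

Thus $c_k=\|T^k\|$ and $\|T\|\le1$. It is convenient to measure the asymptotic rate by

$$\delta=\delta(\omega)=\frac{1-\gamma}{1+\gamma}\in(0,1].$$

Young's parameter has $d_j=\delta=\eta$. Every eigenvalue $\mu$ of $H$ satisfies $|\mu-1|\le\gamma|\mu+1|$. It therefore lies in the disc with diameter $[\delta,1/\delta]$, that is,

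$$1+|\mu|^2\le(\delta+\delta^{-1})\operatorname{Re}\mu.\tag{2.1}$$

For any diagonal $E$ we have $zG+S+E=zI+E-(z+1)L-(z-1)L^T$. If the ordering is consistent and $z\ne\pm1$, conjugation by a suitable matrix $\operatorname{diag}[\theta^{h_j}]$ shows that

$$zG+S+E\quad\text{is diagonally similar to}\quad zI+E\pm\sqrt{z^2-1}\,B.\tag{2.2}$$

The first lemma says that fast convergence limits the size of $D$. It holds for every ordering, and the idea of the proof goes back to Varga's comparison of orderings [V].

**Lemma 1.** *If $0<\tau\le\delta$, then*

$$\tau D\preceq I-\sqrt{1-\tau^2}\,B,\tag{2.3}$$

*and consequently*

$$D\preceq\tau I+\tau^{-1}G.\tag{2.4}$$

*Proof.* By continuity we may take $\tau<\delta$. For $0\le t\le\tau$ the matrix $G-t(D+S)$ is nonsingular, by (2.1). It equals $I-F_t$, where $F_t=tD+(1-t)L+(1+t)L^T$ has nonnegative entries. The Perron root of $F_t$ is less than 1 at $t=0$ and never equals 1, so it is less than 1 at $t=\tau$.

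Hence $F_\tau=[f_{ij}]$ admits positive vectors $u,v$ with $F_\tau u<u$ and $F_\tau^Tv<v$. By the Cauchy–Schwarz inequality,

$$\sum_j\sqrt{f_{ij}f_{ji}}\,\sqrt{u_jv_j}<\sqrt{u_iv_i}.$$

So the symmetric matrix $[\sqrt{f_{ij}f_{ji}}]=\tau D+\sqrt{1-\tau^2}B$ has spectral radius less than 1. This gives (2.3), and (2.4) follows from $B=I-G$. □

## 3 The five-point scheme

We first compare the eigenvalues of a perturbed matrix with a resolvent bound for the original one. The use of Jensen's formula for this purpose is standard (see [DHK]).

**Lemma 2.** *Let $H,H'$ be accretive matrices of the same order, let $0<2\sigma\le\beta$ and $0<\alpha<1$, and suppose that*

$$\|(zI+H)^{-1}\|\le K/\sigma\qquad\text{for }-\sigma\le\operatorname{Re}z\le3\sigma.\tag{3.1}$$

*Let $\varpi(\theta)=\pi^{-1}(\beta-\sigma)/((\beta-\sigma)^2+\theta^2)$. Then the eigenvalues $\mu$ of $H'$ satisfy*

$$\sum_{\operatorname{Re}\mu\le\alpha\sigma}\operatorname{Re}\frac1{\beta+\mu}\le C\int_{-\infty}^\infty\big\|(zI+H')^{-1}-(zI+H)^{-1}\big\|_1\,\varpi(\theta)\,d\theta,$$

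*where $z=\sigma+i\theta$ and $C$ depends only on $K$ and $\alpha$.*

*Proof.* Fix $\theta$ and write $Z=(zI+H)^{-1}$ and $Z'=(zI+H')^{-1}$. For $|\zeta|\le2\sigma$ the matrix

$$(I+\zeta Z)^{-1}=I-\zeta((z+\zeta)I+H)^{-1}$$

has norm at most $1+2K$. The function

$$\frac{\det(I+\zeta Z')}{\det(I+\zeta Z)}=\det\big(I+\zeta(Z'-Z)(I+\zeta Z)^{-1}\big)$$

is therefore analytic on that disc. It equals 1 at the origin, and its zeros there are the points $-(z+\mu)$. Jensen's formula and the inequality $|\det(I+F)|\le\exp\|F\|_1$ give

$$\sum_\mu\log_+\frac{2\sigma}{|z+\mu|}\le2\sigma(1+2K)\|Z'-Z\|_1.\tag{3.2}$$

If $\operatorname{Re}\mu\le\alpha\sigma$ and $|\theta+\operatorname{Im}\mu|\le(1-\alpha)\sigma/2$, the term belonging to $\mu$ is at least $\log(4/(3+\alpha))$. On this interval of $\theta$, which has length $(1-\alpha)\sigma$,

$$\varpi(\theta)\ge\frac{\beta}{4\pi(\beta^2+(\operatorname{Im}\mu)^2)}\ge\frac1{6\pi}\operatorname{Re}\frac1{\beta+\mu}.$$

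Now multiply (3.2) by $\varpi$ and integrate. □

The next lemma is the local form of Kahan's bound. For a nonempty index set $Q$, a subscript $Q$ denotes the principal submatrix, and $\partial Q$ is the set of $i\notin Q$ such that $b_{ij}\neq0$ for some $j\in Q$.

**Lemma 3.** *Let the ordering be consistent and let the matrix $H$ of Section 2 satisfy (3.1). Let $0<\alpha<1$, $2\sigma\le\beta\le\frac12$ and $\kappa\ge\beta^2$. Put $d_j'=d_j$ if $\beta^2<d_j\le\kappa$, and $d'_j=0$ otherwise. Let $w_j$, $j\in Q$, be the diagonal entries of $\beta(\beta^2I+(1-\beta^2)B_Q^2)^{-1}$. Then*

$$\frac{\alpha\sigma}{1+\sigma/\beta}\sum_{j\in Q}(w_j-4)\le\sum_{j\in Q}(w_j+2)(d_j+Cd_j')+C\Big(|\partial Q|+\frac1\kappa\sum_{j\in Q}d_j\Big),\tag{3.3}$$

*where $C$ depends only on $K$ and $\alpha$.*

*Proof.* Write $D_Q=D_1+D_2+D_3$, the three terms containing the entries in $(0,\beta^2]$, $(\beta^2,\kappa]$ and $(\kappa,\infty)$. Put

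$$H_1=G_Q^{-1/2}(D_1+S_Q)G_Q^{-1/2}.$$

In this proof $\mu$ runs over the eigenvalues of $H_1$, and $\mu$ is given the weight $e(\mu)=\operatorname{Re}(\beta+\mu)^{-1}>0$.

*The total weight.* Let $F_s=\beta I+sD_1+i\sqrt{1-\beta^2}B_Q$ for $|s|\le1$. Then $\|F_0^{-1}\|\le1/\beta$ and $\|F_s^{-1}\|\le1/(\beta-\beta^2)$, so $\|F_s^{-1}-F_0^{-1}\|\le2$. The diagonal entries of $F_0^{-1}$ have real parts $w_j$. By (2.2), the real matrix $\beta G_Q+S_Q+sD_1$ is nonsingular and

$$\big|[(\beta G_Q+S_Q+sD_1)^{-1}]_{jj}-w_j\big|\le2.\tag{3.4}$$

Also $\det(\beta I+H_1)\det G_Q=\det F_1$. Logarithmic differentiation in $\beta$, with $D_1$ held fixed, gives

$$\sum_\mu e(\mu)=\operatorname{tr}F_1^{-1}-\frac{\beta}{1-\beta^2}\operatorname{tr}\big(I-F_1^{-1}(\beta I+D_1)\big).$$

Since $\|F_1^{-1}\|\le1/\beta$, the matrix in the last trace has norm at most $5/2$. Hence

$$\sum_\mu e(\mu)\ge\sum_{j\in Q}(w_j-4).\tag{3.5}$$

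*Eigenvalues with $\operatorname{Re}\mu>\alpha\sigma$.* By transposition,
$\det(\beta G_Q-S_Q-D_1)=\det(\beta G_Q+S_Q-D_1)$. Therefore, by (3.4),

$$\sum_\mu\log\Big|\frac{\beta+\mu}{\beta-\mu}\Big|=\int_{-1}^1\operatorname{tr}\big(D_1(\beta G_Q+S_Q+sD_1)^{-1}\big)\,ds\le2\sum_{j\in Q}(w_j+2)d_j.$$

Each term on the left equals

$$-\frac12\log\Big(1-\frac{4\beta\operatorname{Re}\mu}{|\beta+\mu|^2}\Big)\ge\frac{2\beta\operatorname{Re}\mu}{\beta+\operatorname{Re}\mu}\,e(\mu)\ge0.$$

It follows that

$$\frac{\alpha\sigma}{1+\sigma/\beta}\sum_{\operatorname{Re}\mu>\alpha\sigma}e(\mu)\le\sum_{j\in Q}(w_j+2)d_j.\tag{3.6}$$

*The remaining eigenvalues.* Let $E$ extend vectors on $Q$ by zero. Then $U=G^{1/2}EG_Q^{-1/2}$ is an isometry, and

$$\widehat H:=U^THU=G_Q^{-1/2}(D_Q+S_Q)G_Q^{-1/2}.$$

The matrix

$$G^{1/2}(HU-U\widehat H)G_Q^{1/2}=(D+S)E-GEG_Q^{-1}(D_Q+S_Q)$$

has nonzero rows only in $\partial Q$. The same holds with $H^T$, $\widehat H^T$, $-S$ in place of $H$, $\widehat H$, $S$. So, relative to $\operatorname{Im}U$ and its orthogonal complement, $H$ has accretive diagonal blocks $\widehat H,H_\perp$ and off-diagonal blocks of rank at most $|\partial Q|$.

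Put $V=D_2^{1/2}G_Q^{-1/2}$ and $H_2=H_1+V^TV$. Then $H$ and $H_2\oplus H_\perp$ differ by a matrix of rank at most

$$r=2|\partial Q|+\kappa^{-1}\sum_{j\in Q}d_j.$$

For $\operatorname{Re}z=\sigma$ both resolvents have norm at most $1/\sigma$, so their difference has trace norm at most $2r/\sigma$.

Next, with $Z=(zI+H_1)^{-1}$,

$$Z-(zI+H_2)^{-1}=ZV^T(I+VZV^T)^{-1}VZ.$$

The Hermitian part of $Z$ dominates both $\sigma Z^*Z$ and $\sigma ZZ^*$. Hence the middle factor has norm at most 1, and the trace norm of the product is at most

$$\|ZV^T\|_2\|VZ\|_2\le\sigma^{-1}\operatorname{Re}\operatorname{tr}(VZV^T).$$

This trace is a bounded analytic function on $\operatorname{Re}z\ge\sigma$, and $\varpi$ is the Poisson kernel of that half-plane at $\beta$. Its integral against $\varpi$ is therefore $\operatorname{tr}(D_2(\beta G_Q+S_Q+D_1)^{-1})$. Lemma 2 with $H'=H_1\oplus H_\perp$, together with (3.4), now gives

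$$\sigma\sum_{\operatorname{Re}\mu\le\alpha\sigma}e(\mu)\le C\Big(2r+\sum_{j\in Q}(w_j+2)d_j'\Big).\tag{3.7}$$

Combining (3.5), (3.6) and (3.7) proves (3.3). □

Now let $\Omega\subset\mathbb R^2$ be nonempty, bounded and open, with first Dirichlet eigenvalue

$$\lambda_1=\inf\Big\{\int|\nabla\psi|^2\Big/\int\psi^2:\ 0\ne\psi\in C_c^\infty(\Omega)\Big\}.$$

The five-point scheme has index set $\Omega_N=N\Omega\cap\mathbb Z^2$, with $b_{ij}=\frac14$ for neighbouring points and $b_{ij}=0$ otherwise.

**Theorem 1.** *For each $N$ let the five-point scheme on $\Omega_N$ have any consistent ordering. Then, for every fixed $t>0$,*

$$\liminf_{N\to\infty}\ \inf_{\omega\in(0,2)^m}c_{\lfloor tN\rfloor}(\omega)\ \ge\ e^{-t\sqrt{2\lambda_1}}.$$

*Proof.* Let $a_0=\sqrt{\lambda_1/2}$. If the assertion fails, there is an $a>a_0$ such that, for infinitely many $N$, some $\omega$ has $\|T^{\lfloor tN\rfloor}\|\le e^{-2at}$. We consider only such $N$, taken sufficiently large. Fix $a_0<a_1<a_2<a$ and $\alpha<1$ with $\alpha a_2>a_1$, and put $\sigma=a_2/N$.

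We first verify (3.1). Since $\|T\|\le1$, we have $\|T^j\|\le e^{2at}e^{-2aj/N}$ for all $j\ge0$. If $z$ is in the strip of (3.1), then $\lambda=(z+1)/(z-1)$ satisfies $|\lambda|^2\ge1-4\sigma$. The Neumann series gives

$$\|(\lambda I-T)^{-1}\|\le\frac{e^{2at}}{\sqrt{1-4\sigma}-e^{-2a/N}}=O(N).$$

As $(zI+H)^{-1}=(z-1)^{-1}(I-T)(\lambda I-T)^{-1}$, the bound (3.1) holds with $K$ independent of $N$. Moreover $\delta\ge\tanh(a/N)$, so Lemma 1 applies with $\tau=a_1/N$.

Choose $\psi\in C_c^\infty(\Omega)$ with $\int|\nabla\psi|^2<2a_1^2\int\psi^2$, and choose $\varepsilon>0$ so that the compact set $\Sigma=\operatorname{supp}\psi+[0,\varepsilon]^2$ lies in $\Omega$. Let $Q_0=\{1,\dots,\lfloor\varepsilon N\rfloor\}^2$, and let $u$ be the unit vector proportional to $(\psi(x/N))_x$. Then

$$N^2u^TGu\to\frac14\int|\nabla\psi|^2\Big/\int\psi^2<\frac{a_1^2}2,$$

so $1-\sqrt{1-\tau^2}+u^TGu\le\tau^2$ for large $N$. The translates of $u$ by points of $Q_0$ are supported in $\Omega_N$ and have the same energy. Applying (2.3) to them gives

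$$\sum_xu_x^2\,d_{x+y}\le a_1/N\qquad(y\in Q_0).\tag{3.8}$$

Apply (2.4) also to the samples of a function in $C_c^\infty(\Omega)$ that equals 1 on $\Sigma$. We obtain a constant $C_0$, independent of $N$, such that

$$\sum_{j\in N\Sigma}d_j\le C_0N,\qquad\max_xu_x^2\le C_0N^{-2}.\tag{3.9}$$

We now select $\beta$ and $\kappa$. Fix a positive integer $\nu$ and define

$$\kappa_1=1,\qquad\beta_i=\exp(-\nu/\kappa_i),\qquad\kappa_{i+1}=\beta_i^2\qquad(i=1,\dots,\nu).$$

These numbers do not depend on $N$, and the $\nu$ intervals $(\beta_i^2,\kappa_i]$ are disjoint. For some $i$, the $d_j$ in the $i$th interval contribute at most $C_0N/\nu$ to the sum in (3.9). Pass to a subsequence on which $i$ is constant, and take $\beta=\beta_i$ and $\kappa=\kappa_i$. Then

$$\sum_xu_x^2\,d'_{x+y}\le\frac{C_0^2}{\nu N}\qquad(y\in Q_0).\tag{3.10}$$

The numbers $w_j$ of Lemma 3 are the same for all translates of $Q_0$. From the eigenvalues of $B$ on a square, their mean tends to

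$$w=\frac1{\pi^2}\int_0^\pi\!\!\int_0^\pi\frac{\beta\,ds\,ds'}{\beta^2+\frac14(1-\beta^2)(\cos s-\cos s')^2}.$$

On the region $\sqrt\beta\le s\le1$, $0\le s-s'\le\beta/s$, we have $|\cos s-\cos s'|\le\beta$, so the integrand is at least $1/(2\beta)$. The region has area $\frac12\beta\log(1/\beta)$. Hence

$$w\ge\frac{\log(1/\beta)}{40}=\frac{\nu}{40\kappa}\ge\frac\nu{40}.\tag{3.11}$$

Finally, average (3.3) over the squares $Q=x+Q_0$ with weights $u_x^2$. Use (3.8)–(3.10) and $|\partial Q|\le4\varepsilon N$, divide by $\varepsilon^2Nw$, and let $N\to\infty$. The result is

$$\alpha a_2\Big(1-\frac4w\Big)\le\Big(1+\frac2w\Big)\Big(a_1+\frac{CC_0^2}\nu\Big)+\frac{C(4\varepsilon+C_0/\kappa)}{\varepsilon^2w}.$$

The numbers $C$, $C_0$ and $\varepsilon$ do not depend on $\nu$. By (3.11), letting $\nu\to\infty$ gives $\alpha a_2\le a_1$, a contradiction. □

## 4 Discussion of the theorem

(a) The exponent is sharp. With red–black ordering and Young's parameter, $A=(I-\omega_bP_2)(I-\omega_bP_1)$ for two orthogonal projectors $P_1,P_2$. So $\operatorname{Im}R^T$ is an orthogonal sum of invariant subspaces of dimension at most two. On each of them $A$ is a contraction whose eigenvalues have modulus $\gamma=\omega_b-1$. The off-diagonal entry of its Schur form then has modulus at most $1-\gamma^2$, and

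$$c_k\le\gamma^k+k(1-\gamma^2)\gamma^{k-1}.$$

If $4N^2(1-\rho)\to\lambda_1$, as is the case for Lipschitz domains, it follows that

$$\limsup_{N\to\infty}c_{\lfloor tN\rfloor}\le\big(1+2t\sqrt{2\lambda_1}\big)e^{-t\sqrt{2\lambda_1}}.$$

On the unit square, for example, every choice of parameters needs at least $(1-o(1))(N/2\pi)\log(1/\epsilon)$ sweeps to guarantee a fixed error reduction $\epsilon$. For small $\epsilon$, Young's parameter exceeds this number by $O(N\log\log(1/\epsilon))$ at most.

(b) Nothing of the kind holds on an interval.

*Example* (cf. [IM1]). Let $G$ be tridiagonal with off-diagonal entries $-\frac12$, and let $\omega_j=2j/(j+1)$, that is, $d_j=1/j$. Then $G=(W^{-1}-L)W(W^{-1}-L^T)$. Thus $T_0=WL^T$ and $c_m(\omega)=0$. This is the discrete counterpart of the singular damping in [CC].

(c) The dimension enters through (3.11). The density of the eigenvalues of $B$ is logarithmically infinite at zero, which is the singularity found by Van Hove [VH] for plane lattices. The corresponding grid waves alternate in sign in one coordinate direction and have almost zero group velocity. They are so numerous that cutting out a square, or changing $O(N)$ of the parameters, affects only a small proportion of them. These waves are absent from Garabedian's differential equation, so the obstruction in Theorem 1 is a property of the grid.

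(d) In Theorem 1, $k/N$ stays bounded as $N\to\infty$, whereas $\gamma$ is defined by letting $k\to\infty$ first. As $T$ may be far from normal, a bound for $\gamma$ needs a different argument.

## 5 A bound for $\gamma(\omega)$

Let $g_1\le\dots\le g_m$ be the eigenvalues of $G$. The plan is to show that $Y$ has many large singular values, and that Lemma 1 leaves $X$ too small for $X+Y$ to have a small spectral radius.

**Lemma 4.** *For all $u\in\mathbb C^m$ we have $|u^*Su|\le\|u\|(2u^*Gu)^{1/2}$. If the ordering has lag $q$ and $g_k\le(10q)^{-2}$, then*

$$s_k(Y)\ge\big(22q^2\sqrt{g_k}\big)^{-1}.$$

*Proof.* Let $\|u\|=1$. For $i<j$ write $2b_{ij}\bar u_iu_j=a_{ij}\exp(\mathrm i\varphi_{ij})$, with $a_{ij}\ge0$ and $|\varphi_{ij}|\le\pi$. Omitting the indices,

$$u^*Bu=\sum a\cos\varphi,\qquad u^*Su=\mathrm i\sum a\sin\varphi,\qquad 1-u^*Gu\le\sum a\le1.$$

The last inequality is $B\preceq I$ applied to the vector $(|u_j|)$. Hence $\sum a(1-\cos\varphi)\le u^*Gu$. The first assertion follows from $\sin^2\varphi\le2(1-\cos\varphi)$ and the Cauchy–Schwarz inequality.

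Now let $u$ lie in the span of the first $k$ eigenvectors of $G$. Since $\varphi^2\le5(1-\cos\varphi)$, we have $\sum a\varphi^2\le5g_k$. Put $\theta=10\sqrt{g_k}\le1/q$ and $v_j=\exp(\mathrm i\theta h_j)u_j$. Passing from $u$ to $v$ adds to each $\varphi_{ij}$ a number in $[\theta,q\theta]$. Thus

$$-\mathrm i\,v^*Sv\ge(1-g_k)\sin\theta-\sqrt{5g_k}\ge5\sqrt{g_k},$$

$$v^*Gv\le g_k+\sum a(\varphi^2+q^2\theta^2)\le106q^2g_k.$$

These estimates hold for all unit vectors $v$ in a subspace of dimension $k$. The minimax principle for $-\mathrm iY$ completes the proof. □

**Lemma 5.** *Let $1<p<\infty$, $\ell>0$ and $\nu\ge2$. Let $H=X_1+Y_1+F$ have spectral radius at most $\ell$, where $X_1$ is Hermitian, $Y_1$ is skew-Hermitian, $\|X_1\|_1+\|Y_1\|_1\le\nu\ell$ and $\|F\|\le4\ell$. Then there is a matrix $Z$ with*

$$\|Z\|_p\le C\|X_1\|_p,\qquad\|Y_1-Z\|\le C\ell\log\nu,$$

*where $C$ depends only on $p$.*

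This is a consequence of Matsaev's theorem on triangular truncation, and it is proved in the Appendix.

**Theorem 2.** *Let $B$ have nonnegative entries and let the ordering have lag $q$. Suppose that, for some real $p>1$ and some $K$,*

$$[e^{-tG}]_{ij}\le Kt^{-p/2}\quad(t>0,\ 1\le i,j\le m),\qquad g_k\le K(k/m)^{2/p}\quad(1\le k\le m).\tag{5.1}$$

*Then $\delta(\omega)\le Cm^{-1/p}$ for all $\omega\in(0,2)^m$. If the ordering is consistent, then*

$$\eta\le\sup_\omega\delta(\omega)\le C\eta.$$

*The constants depend only on $p$, $q$ and $K$.*

*Proof.* All constants below depend only on $p,q,K$. Put $N=m^{1/p}$, $\ell=1/\delta$ and $\Lambda=N\delta\le N$. We must bound $\Lambda$, and may assume that it is large. Taking the trace of $e^{-tG}$ at $t=1/g_k$ gives

$$k\le eKm\,g_k^{p/2}.\tag{5.2}$$

In particular $g_1^{-1/2}\le CN$, and the spectral projector $\Pi$ of $G$ for $(0,\delta^2]$ has rank at most $C\Lambda^p$.

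Let $Y_2=(I-\Pi)Y(I-\Pi)$ and $Y_1=Y-Y_2$. By Lemma 4, $\|Y_2\|\le\sqrt2\,\ell$ and $\|Y\|\le CN$. The rank of $Y_1$ is at most twice that of $\Pi$, so

$$\|Y_1\|_1\le C\Lambda^{p+1}\ell.\tag{5.3}$$

To split $X$, put $\ell_j=2^j\ell$ and let $\Pi_j$ be the spectral projector of $G$ for $(\ell_j^{-2}/4,\ell_j^{-2}]$. Then $\Pi=\Pi_0+\dots+\Pi_{J-1}$ for some $J$ with $1\le J\le C\log\Lambda$. With $V=D^{1/2}G^{-1/2}$, the matrix $X=V^TV$ is orthogonally similar to

$$VV^T=M+V(I-\Pi)V^T,\qquad M=\sum_{j<J}M_j,\quad M_j=V\Pi_jV^T.$$

By (2.4), $X\preceq\tau G^{-1}+\tau^{-1}I$ for $0<\tau\le\delta$. The choices $\tau=\delta$ and $\tau=1/(2\ell_j)$ give

$$\|V(I-\Pi)V^T\|\le2\ell,\qquad\|M_j\|\le4\ell_j.$$

The matrix $E_j=\exp(-\ell_j^2G)$ has nonnegative entries. Let $u_j$ be its vector of row sums, so that $\|u_j\|^2\le m$. By (5.1), $[E_j^3]_{ii}\le K\ell_j^{-p}(u_j)_i^2$. Also $G^{-1}\Pi_j\preceq4e^3\ell_j^2E_j^3$. Using (2.4) with $\tau=J^{-1/2}\ell_j^{-1}$, we get

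$$\operatorname{tr}M_j\le C\ell_j^{2-p}\,u_j^TDu_j\le C\ell_j^{1-p}\big(mJ^{-1/2}+J^{1/2}\ell_j^2\,u_j^TGu_j\big).$$

The sum $\sum_j\ell_j^2g\exp(-2\ell_j^2g)$ is bounded by an absolute constant for $g>0$. So $\sum_j\ell_j^2u_j^TGu_j\le Cm$, and

$$\sum_j\ell_j^{p-1}\operatorname{tr}M_j\le Cm\sqrt J.\tag{5.4}$$

For $s>0$, the sum of those $M_j$ with $8\ell_j\le s$ has norm at most $s$. Hence $\operatorname{tr}(M-sI)_+\le\sum_{8\ell_j>s}\operatorname{tr}M_j$. Since $p>1$,

$$\operatorname{tr}M^p=p(p-1)\int_0^\infty s^{p-2}\operatorname{tr}(M-sI)_+\,ds\le p\sum_j(8\ell_j)^{p-1}\operatorname{tr}M_j.$$

Together with (5.4), this shows that $X=X_1+X_2$ with $X_1$ symmetric and

$$\|X_2\|\le2\ell,\qquad\|X_1\|_p^p\le Cm\sqrt{\log\Lambda},\qquad\|X_1\|_1\le C\ell^{1-p}m\sqrt J\le C\Lambda^{p+1}\ell.\tag{5.5}$$

By (2.1), (5.3) and (5.5), Lemma 5 applies with $F=X_2+Y_2$ and $\nu=C\Lambda^{p+1}$. It yields a matrix $Z$ with

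$$\|Z\|_p^p\le Cm\sqrt{\log\Lambda},\qquad\|Y-Z\|\le C\ell\log\Lambda.$$

On the other hand, let $k\le\Lambda^{p/2}$. Then $g_k\le K/\Lambda$, so Lemma 4 and (5.1) give

$$s_k(Y)\ge C_1^{-1}Nk^{-1/p}\ge C_1^{-1}\ell\sqrt\Lambda.$$

For large $\Lambda$ it follows that $s_k(Z)\ge(2C_1)^{-1}Nk^{-1/p}$. Summing the $p$th powers gives $m\log\Lambda\le Cm\sqrt{\log\Lambda}$, which bounds $\Lambda$.

For a consistent ordering, Young's parameter has $\delta=\eta\ge\sqrt{g_1}$, and (5.2) gives $\sqrt{g_1}\ge(eKm)^{-1/p}$. This proves the last assertion. □

*Remarks*

1. Consider a symmetric Dirichlet diffusion scheme on a subset of $\mathbb Z^p$, $p\ge2$, such that a fixed proportion of its points form a cube. Let the stencil be fixed and the couplings be nonnegative and bounded, with those between nearest neighbours bounded away from zero. Then (5.1) holds after diagonal scaling. The first inequality is Nash's estimate for random walks [CKS]. The second follows from the minimax principle on the cube and from $g_k\le2$. Thus Theorem 2 covers the matrices of Theorem 1, variable coefficients, and the nine-point scheme in natural or four-colour order (lag 3).

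2. The example of Section 4 satisfies (5.1) with $p=1$ and has $\delta=1$. So the condition $p>1$ cannot be weakened.

## 6 The periodic problem

Consider the usual scheme for $-\Delta u+\chi u$, with fixed $\chi>0$, on the grid $(\mathbb Z/N\mathbb Z)^p$ with $N$ even. Here $B$ is $\rho$ times the average over the $2p$ neighbours, and $\rho=2p/(2p+\chi N^{-2})$. Thus $N\eta$ has a positive limit.

**Theorem 3.** *For this scheme, with $p\ge2$ and red–black ordering,*

$$\sup_{\omega\in(0,2)^m}\delta(\omega)=(1+o(1))\,\eta\qquad(N\to\infty).$$

*Proof.* Young's parameter gives $\delta=\eta$, so we need only consider $\omega$ with $\delta\ge\eta$. Apply (2.3) with $\tau=\eta$ to a constant vector. This gives $\sum d_j\le m\eta$. The diagonal of $G^{-1}$ is constant, and the eigenvalues $b$ of $B$ are symmetric about zero. Hence

$$\operatorname{tr}X\le\eta\operatorname{tr}G^{-1}=\eta\sum_b\frac1{1-b^2}.\tag{6.1}$$

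Let $0<t<1$. The function $\log\det(I+tY+sX)$ is nondecreasing for $s\ge0$, because its derivative is the trace of the product of $X$ with a real accretive matrix. Using (2.2) to evaluate $\det(I+tY)$, we find that the eigenvalues $\mu$ of $H$ satisfy

$$\sum_\mu\log|1+t\mu|^2\ge2\log\det(I+tY)=\sum_b\log\Big(1+\frac{t^2b^2}{1-b^2}\Big).$$

By (2.1), $\log|1+t\mu|^2\le-t^2+(2t+t^2(\delta+\delta^{-1}))\operatorname{Re}\mu$. Moreover,

$$t^2+\log\Big(1+\frac{t^2b^2}{1-b^2}\Big)\ge\log\Big(1+\frac{t^2}{1-b^2}\Big)\ge\frac{t^2}{1-b^2+t^2}.$$

As $\sum\operatorname{Re}\mu=\operatorname{tr}X$, these inequalities and (6.1) give

$$\sum_b\frac1{1-b^2+t^2}\le\eta\Big(\frac2t+1+\frac1\delta\Big)\sum_b\frac1{1-b^2}.\tag{6.2}$$

The eigenvalues are $b=(\rho/p)\sum_i\cos(2\pi k_i/N)$, with $k\in(\mathbb Z/N\mathbb Z)^p$. So $N^2(1-b^2)$ lies between two constant multiples of $1+|k|^2$, where $|k|$ is the distance from $k$ to the nearer of $0$ and $(N/2,\dots,N/2)$.

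Take $t=\nu/N$ with $\nu$ fixed. The relative difference between the two sums in (6.2) is at most

$$C\nu^2\sum_k(1+|k|^2)^{-2}\Big/\sum_k(1+|k|^2)^{-1}.$$

This tends to zero, since $\sum_{k\in\mathbb Z^p}(1+|k|^2)^{-1}$ diverges for $p\ge2$. Thus $\eta/\delta\ge1-2N\eta/\nu-o(1)$, uniformly in $\omega$. Let $N\to\infty$ and then $\nu\to\infty$. □

## 7 Appendix

*Triangular truncation*

Let $\mathcal L(F)$ denote the strictly lower triangular part of a matrix $F$. Matsaev's theorem [GK, Ch. III, §6] states that $\|\mathcal L(F)\|_p\le C_p\|F\|_p$ for $1<p<\infty$, with $C_p$ independent of the order of $F$. We combine it with the familiar logarithmic bound in the spectral norm, which was used for SOR by Oswald [O].

*Proof of Lemma 5.* Choose an orthonormal basis in which $H$ is upper triangular, and put $H_1=X_1+Y_1$. Then $\mathcal L(H_1)=-\mathcal L(F)$. The diagonal entries of $H_1$, and hence those of $Y_1$, have modulus at most $5\ell$.

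Give the index $i$ the weight $[\,|X_1|+|Y_1|\,]_{ii}$, where $|M|=(M^*M)^{1/2}$. The total weight is at most $\nu\ell$. Working from left to right, divide the indices into maximal consecutive groups, each either a single index or of weight at most $\ell$. Two adjacent groups together weigh more than $\ell$, so there are at most $2\nu+1$ groups.

If $E$ is the coordinate projector of a group with more than one index, then

$$\|EH_1E\|_2\le\|EX_1E\|_1+\|EY_1E\|_1\le\operatorname{tr}E(|X_1|+|Y_1|)E\le\ell.$$

So the block diagonal part of $\mathcal L(H_1)$ has norm at most $\ell$.

The rest of $\mathcal L(H_1)$ is the strictly lower block triangular part of $-F$. Repeated bisection of the list of groups expresses it as a sum of at most $\lceil\log_2(2\nu+1)\rceil$ matrices. Each of these consists of submatrices of $-F$ in disjoint rows and columns, and so has norm at most $4\ell$. Therefore $\|\mathcal L(H_1)\|\le C\ell\log\nu$.

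Put $Z=\mathcal L(X_1)^*-\mathcal L(X_1)$. Matsaev's theorem gives $\|Z\|_p\le2C_p\|X_1\|_p$, and the identity

$$Y_1-Z=\mathcal L(H_1)-\mathcal L(H_1)^*+\operatorname{diag}Y_1$$

gives the other estimate. □
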